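\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\OP}{O_{\mathbb{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof and a Correction of the Error Bound\\ for Scalable ROC-Optimizing Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
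\maketitle

\begin{abstract}
The scalable ROC--SVM of \citet{bae2025} is trained on a random sample of pairs with a Nystr\"om approximation of the kernel. Their main theorem bounds the resulting change in the training loss. We give a short proof of a sharper bound that involves no inverse eigenvalues, using two subgradient inequalities and the bounded differences inequality. The theorem as printed is false in general, and our bound yields it with two corrections: a factor $n^{3/2}$ becomes $n^{2}$, and a constant that the statement leaves to be defined in the proof acquires a numerical factor. Explicit examples show that both corrections are necessary and that the exponent $2$ is optimal. The printed exponent is recovered whenever the smallest eigenvalue of the kernel matrix is at most $1/n$ times its largest diagonal entry.
\end{abstract}

\section{Introduction}
When one of two classes is rare, a classifier is commonly judged by the area under its ROC curve (AUC), that is, by how often it scores a positive observation above a negative one. Consider data $(\bx_i,y_i)$, $i=1,\ldots,n$, with $y_i\in\{-1,1\}$, and let $\Lambda=\{(i,j): y_i=1,\ y_j=-1\}$. The ROC--SVM of \citet{rakoto2004} charges each pair a hinge loss and solves
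\begin{align}\label{eq:full}
\min_{f\in\cH}\ U_n(f)+\frac{\lambda}{2}\|f\|^2,
\qquad
U_n(f)=\frac{1}{|\Lambda|}\sum_{(i,j)\in\Lambda}\bigl[1-\{f(\bx_i)-f(\bx_j)\}\bigr]_+ ,
\end{align}
where $\lambda>0$ and $\cH$ is the reproducing kernel Hilbert space (RKHS) of a kernel $K$.

Both the number of pairs and the size of the kernel matrix can be quadratic in $n$. \citet{bae2025} reduce the first by an incomplete U-statistic \citep{clemencon2016} and the second by the Nystr\"om method \citep{williams2000}. Their Theorem~4 compares the training losses of the exact and approximate solutions. Its proof, the only one we know of, passes through a third estimator, bounds coefficient vectors by Rayleigh quotients, and perturbs the objective in these coordinates. Some of its steps are invalid, and we show that the printed statement needs correction.

The closest earlier methods come from the stability theory of kernel machines. Comparing two regularized solutions through their optimality conditions, and then applying concentration to a subgradient at the nonrandom solution, is a classical technique; see \citet{zhang2001} and \citet[Chapters 5 and 6]{steinwart2008}. \citet{cortes2010} bound the effect of a kernel approximation on the SVM. \citet{kohler2022} let the measure and the kernel change together, but they measure the former change in total variation, which is not small when few pairs are sampled. The description of the Nystr\"om method as an orthogonal projection is also known \citep{jin2011,li2020}.

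Here we combine the subgradient comparison with the projection. Sampling the pairs leaves one residual in the optimality condition, and restricting to the landmarks leaves another. A single two-sided inequality bounds the change in loss by these two residuals, each of which takes a few lines to estimate. The argument needs no third estimator, Rayleigh quotient or uniform convergence result.

Section~\ref{sec:pairs} describes the sampling of pairs. Section~\ref{sec:kernel} adds the landmarks and states the error bound. Section~\ref{sec:examples} shows that the corrections cannot be avoided, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix, with the main one in A.2.

\section{ROC--SVM with Sampled Pairs}\label{sec:pairs}
Put $\phi_i=K(\cdot,\bx_i)$ and $z_{ij}=\phi_i-\phi_j$, so that $f(\bx_i)-f(\bx_j)=\ip{f}{z_{ij}}$. With $K_{\max}=\max_i\|\phi_i\|$, we have $\|z_{ij}\|\le 2K_{\max}$.

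Let $\cD_B$ consist of $B$ independent uniform draws from $\Lambda$. Sums over $\cD_B$ count repetitions. The incomplete version of $U_n$ is
\[
\tilde U_B(f)=\frac1B\sum_{(i,j)\in\cD_B}\bigl[1-\ip{f}{z_{ij}}\bigr]_+ .
\]
Let $N_i$ be the number of draws that contain observation $i$, and let $N_{\max}=\max_i N_i$. Every draw contains two observations, so
\begin{align}\label{eq:count}
\sum_{i=1}^n N_i=2B .
\end{align}

\section{Error Analysis of the Kernel ROC--SVM}\label{sec:kernel}

\subsection{Low-Rank Linearization as a Projection}
Let $\bK$ be the $n\times n$ kernel matrix, and choose $d$ observations as landmarks. Write $\bC$ for the corresponding $n\times d$ block of $\bK$ and $\bK_{\mathrm{sel}}$ for the corresponding $d\times d$ block. The Nystr\"om features $\tilde\bv_i$ are the rows of $\tilde\bV=\bC(\bK_{\mathrm{sel}}^{\dagger})^{1/2}$, where $\dagger$ denotes the pseudoinverse. Set $\tilde\bK=\tilde\bV\tilde\bV^\top$, $\cE=\bK-\tilde\bK$ and $\cE_2=\|\cE\|_2$. The scalable ROC--SVM solves
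\begin{align}\label{eq:approx}
\min_{\bbeta\in\mathbb{R}^d}\ \frac1B\sum_{(i,j)\in\cD_B}\bigl[1-\bbeta^\top(\tilde\bv_i-\tilde\bv_j)\bigr]_+ +\frac{\lambda}{2}\bbeta^\top\bbeta .
\end{align}
The following known fact \citep{jin2011,li2020} places this problem in the same space as \eqref{eq:full}. We include its proof for completeness.

\begin{proposition}\label{prop:proj}
Let $\tilde\cH\subseteq\cH$ be the span of those $\phi_i$ for which $\bx_i$ is a landmark, and let $P$ be the orthogonal projection onto $\tilde\cH$. Then \eqref{eq:approx} is equivalent to minimizing $\tilde U_B(f)+\frac{\lambda}{2}\|f\|^2$ over $f\in\tilde\cH$. Moreover, $\|(I-P)\sum_i c_i\phi_i\|^2=\bc^\top\cE\bc$ for every $\bc\in\mathbb{R}^n$.
\end{proposition}

\subsection{Approximation Error Bound}
Let $\hat f\in\cH$ and $\tilde f_B\in\tilde\cH$ be the solutions of \eqref{eq:full} and \eqref{eq:approx}, and suppose that $\|\hat f\|^2\le C$ and $\|\tilde f_B\|^2\le\tilde C_B$. Comparison with $f=0$ shows that $2/\lambda$ is always an admissible value for both. Let $\lambda_{\min}$ be the least eigenvalue of $\bK$ and $\tilde\lambda^+_{\min}$ the least positive eigenvalue of $\tilde\bK$. For $\lambda_{\min}>0$, consider the inequality
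\begin{align}\label{eq:BS}
|U_n(\hat f)-\tilde U_B(\tilde f_B)|
\le A_1\sqrt{\frac{\log(4/\delta)}{B}}
+\frac{N_{\max}}{B}\left(A_2\cE_2\sqrt n+A_3\sqrt{\frac{N_{\max}\cE_2\,n^{\rho}}{B}}\right),
\end{align}
where
\[
A_1=\frac{1+2K_{\max}\sqrt{C_{\max}}}{\sqrt2},\quad
A_2=\sqrt{\frac{\tilde C_B}{\tilde\lambda^+_{\min}}},\quad
A_3=K_{\max}\sqrt{\frac2\lambda}\left(\sqrt{\frac{C}{\lambda_{\min}}}+\sqrt{\frac{\tilde C_B}{\tilde\lambda^+_{\min}}}\right)^{1/2}.
\]
Theorem~4 of \citet{bae2025} asserts \eqref{eq:BS} with $\rho=3/2$ and probability at least $1-\delta$, for a finite constant $C_{\max}$ whose definition is left to the proof. Their proof takes $C_{\max}=\max(C,C_B)$. Here $C_B\ge\|\hat f_B\|^2$, and $\hat f_B$ minimizes $\tilde U_B(f)+\frac\lambda2\|f\|^2$ over all of $\cH$. We prove the following.

\begin{theorem}\label{thm:main}
Fix the data and $\delta\in(0,1)$, and let $C_{\max}=81\max(C,\tilde C_B)$. With probability at least $1-\delta$, simultaneously for all choices of landmarks,
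\begin{align}\label{eq:main}
|U_n(\hat f)-\tilde U_B(\tilde f_B)|
\le A_1\sqrt{\frac{\log(4/\delta)}{B}}+2\|\hat f\|\sqrt{\frac{N_{\max}\cE_2}{B}} .
\end{align}
If $\lambda_{\min}>0$, then on the same event \eqref{eq:BS} holds for every $\rho\ge2$. It also holds for $\rho=3/2$ whenever $n\lambda_{\min}\le K_{\max}^2$.
\end{theorem}

Some remarks are in order. First, the original calculation leads to $\rho=5/2$, not $3/2$: in its final substitution, a factor $n$ is moved under a square root that already contains $\sqrt n$. Theorem~\ref{thm:main} therefore improves the exponent that this calculation supports. The original proof also applies Hoeffding's inequality to $\hat f_B$, which depends on $\cD_B$, and compares penalized minimizers as though they minimized the loss alone. Avoiding these two steps is what changes $C_{\max}$. The use of $\tilde C_B$ in place of $C_B$ is only a convenience: Appendix A.3 shows that the theorem holds equally with $C_{\max}=289\max(C,C_B)$.

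Second, the condition for the printed exponent is mild, because $\lambda_{\min}\le\frac12\|\phi_i-\phi_j\|^2$ for all $i\ne j$. For the Gaussian kernel $\exp(-\|\bx-\bx'\|^2/h^2)$, it holds as soon as two observations lie within distance $h/\sqrt n$.

Third, consider the regime discussed by \citet{bae2025}, in which $B=n$, $N_{\max}=\OP(\log n)$, $\cE_2=O(n/\sqrt d)$ and $d=n/\log n$. For fixed $\lambda$ and a bounded kernel, the right side of \eqref{eq:main} is $\OP(n^{-1/4}(\log n)^{3/4})$. The error thus tends to zero, whereas the bound reported there grows like $(\log n)^{3/2}$.

\section{Counterexamples}\label{sec:examples}
Theorem~\ref{thm:main} departs from the original in the exponent and in the constant, and each departure is forced. Both examples below use a bounded linear kernel, a nonsingular kernel matrix, a fixed $\lambda$, uniformly sampled landmarks and $B=n$. Neither is needed for the proof of the theorem.

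The first shows that no fixed choice of constants rescues an exponent below $2$.

\begin{proposition}\label{prop:exponent}
For each $\rho<2$ there is a sequence of data sets with $n\to\infty$ on which \eqref{eq:BS} fails with probability at least $1/8-o(1)$. This holds for every fixed $\delta$ and all admissible $C$, $\tilde C_B$, $C_{\max}$ that remain bounded as $n$ grows.
\end{proposition}

The second shows that the original $C_{\max}$ is too small even if the kernel is not approximated.

\begin{proposition}\label{prop:constant}
There are a data set, a level $\delta\in(0,1)$ and admissible constants $C=C_B=\tilde C_B$ such that, with $d=n$ and $C_{\max}=\max(C,C_B)$, inequality \eqref{eq:BS} fails with probability greater than $\delta$, whatever the value of $\rho$.
\end{proposition}

\section{Concluding Remarks}\label{sec:conclusion}
Once both solutions are viewed in one Hilbert space, the error bound for the scalable ROC--SVM follows from a direct comparison of their optimality conditions. This gives the inequality of \citet{bae2025} with the smallest exponent for which it is true. We do not claim that the numerical factor in $C_{\max}$ is the smallest possible; Proposition~\ref{prop:constant} shows only that it must exceed one.

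\begin{thebibliography}{12}

\bibitem[Bae and Shin(2025)]{bae2025}
G.~Bae and S.~J. Shin.
Scaling up ROC-optimizing support vector machines.
arXiv:2511.04979, 2025.

\bibitem[Rakotomamonjy(2004)]{rakoto2004}
A.~Rakotomamonjy.
Optimizing area under ROC curve with SVMs.
In \emph{Workshop on ROC Analysis in Artificial Intelligence}, 2004.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{clemencon2016}
S.~Cl\'emen\c{c}on, I.~Colin, and A.~Bellet.
Scaling-up empirical risk minimization: optimization of incomplete U-statistics.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Williams and Seeger(2000)]{williams2000}
C.~Williams and M.~Seeger.
Using the Nystr\"om method to speed up kernel machines.
In \emph{Advances in Neural Information Processing Systems 13}, 2000.

\bibitem[Zhang(2001)]{zhang2001}
T.~Zhang.
Generalization performance of some learning problems in Hilbert functional spaces.
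In \emph{Advances in Neural Information Processing Systems 14}, pages 543--550, 2001.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}. Springer, 2008.

\bibitem[Cortes et~al.(2010)]{cortes2010}
C.~Cortes, M.~Mohri, and A.~Talwalkar.
On the impact of kernel approximation on learning accuracy.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2010.

\bibitem[K\"ohler and Christmann(2022)]{kohler2022}
H.~K\"ohler and A.~Christmann.
Total stability of SVMs and localized SVMs.
\emph{Journal of Machine Learning Research}, 23(100):1--41, 2022.

\bibitem[Jin et~al.(2011)]{jin2011}
R.~Jin, T.~Yang, M.~Mahdavi, Y.-F. Li, and Z.-H. Zhou.
Improved bounds for the Nystr\"om method with application to kernel classification.
arXiv:1111.2262, 2011.

\bibitem[Li et~al.(2020)]{li2020}
W.~Li, M.~Liu, and D.~Zhang.
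Geometric interpretation of running Nystr\"om-based kernel machines and error analysis.
arXiv:2002.08937, 2020.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\end{thebibliography}

\section*{Appendix}
The proof of the theorem uses two textbook facts.

The first is that subdifferentials of finite convex functions on a Euclidean space obey the sum rule and the chain rule for linear maps \citep[Theorems 23.8 and 23.9]{rockafellar1970}. We may work in the finite-dimensional span of $\phi_1,\ldots,\phi_n$, since a component orthogonal to it only increases the penalty.

The second is the bounded differences inequality \citep{mcdiarmid1989}. If $Z$ is a function of $B$ independent variables, and changing one of them changes $Z$ by at most $c/B$, then
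\begin{align}\label{eq:mcd}
\mathbb{P}\Bigl(Z>\mathbb{E}Z+c\sqrt{t/(2B)}\Bigr)\le e^{-t}\qquad(t>0).
\end{align}

\subsection*{A.1 Proof of Proposition~\ref{prop:proj}}
\begin{proof}
Let $S:\mathbb{R}^d\to\cH$ send the coordinate vectors to the landmark functions $\phi_i$, so that $S^*S=\bK_{\mathrm{sel}}$. Then $T=S(\bK_{\mathrm{sel}}^\dagger)^{1/2}$ satisfies $TT^*=P$ and $\tilde\bv_i=T^*\phi_i$. Hence $\bbeta^\top\tilde\bv_i=\ip{T\bbeta}{\phi_i}$, and $T$ maps $(\ker T)^\perp$ isometrically onto $\tilde\cH$. A component of $\bbeta$ in $\ker T$ only increases the penalty, so $f=T\bbeta$ gives the equivalence. Finally, $\tilde\bK_{ij}=\ip{\phi_i}{P\phi_j}$, so $\cE$ is the Gram matrix of the vectors $(I-P)\phi_i$.
\end{proof}

\subsection*{A.2 Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $f=\hat f$, $g=\tilde f_B$, $\Delta=f-g$ and $\kappa=K_{\max}$. By optimality, the functions $[1-\ip{\cdot}{z_{ij}}]_+$ have subgradients $-a_{ij}z_{ij}$ at $f$ and $-b_{ij}z_{ij}$ at $g$, with $a_{ij},b_{ij}\in[0,1]$, such that
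\[
u=\frac1B\sum_{(i,j)\in\cD_B}a_{ij}z_{ij}
\quad\text{and}\quad
v=\frac1B\sum_{(i,j)\in\cD_B}b_{ij}z_{ij}
\qquad\text{satisfy}\qquad
\mathbb{E}u=\lambda f,\quad Pv=\lambda g .
\]
The $a_{ij}$ come from the full problem \eqref{eq:full} and are fixed before $\cD_B$ is drawn. Define the residuals
\[
s=u-\lambda f=u-\mathbb{E}u,\qquad r=v-\lambda g=(I-P)v .
\]

\emph{Comparison.} Since $-u$ and $-v$ are subgradients of $\tilde U_B$ at $f$ and $g$, the difference $D=\tilde U_B(g)-\tilde U_B(f)$ satisfies
\begin{align}\label{eq:sandwich}
\ip{\lambda f+s}{\Delta}\le D\le\ip{\lambda g+r}{\Delta}.
\end{align}
Comparing the two ends gives $\lambda\|\Delta\|^2\le\ip{r-s}{\Delta}$, and so $\lambda\|\Delta\|\le\|r\|+\|s\|$. The left inequality now yields
\begin{align}\label{eq:lower}
-D\le\|f\|(\|r\|+\|s\|)+\|s\|(\|f\|+\|g\|).
\end{align}
In the right inequality, substitute $g=Pf-P\Delta$ and use $r\perp\tilde\cH$ to obtain
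\begin{align}\label{eq:upper}
D\le\ip{f}{\lambda P\Delta+r}-\lambda\|P\Delta\|^2
\le\|f\|\sqrt{\lambda^2\|\Delta\|^2+\|r\|^2}
\le\sqrt2\,\|f\|(\|r\|+\|s\|).
\end{align}
With $R=\max(C,\tilde C_B)^{1/2}$, these two estimates give
\begin{align}\label{eq:key}
|D|\le3R\|s\|+\sqrt2\,\|f\|\|r\| .
\end{align}

\emph{The landmark residual.} We have $v=\sum_i c_i\phi_i$ with $|c_i|\le N_i/B$. By Proposition~\ref{prop:proj} and \eqref{eq:count},
\[
\|r\|^2=\bc^\top\cE\bc\le\frac{\cE_2}{B^2}\sum_iN_i^2\le\frac{2N_{\max}\cE_2}{B}.
\]

\emph{The sampling residual.} The vector $u$ is an average of $B$ independent vectors of norm at most $2\kappa$, so $\mathbb{E}\|s\|\le(\mathbb{E}\|s\|^2)^{1/2}\le2\kappa/\sqrt B$. Apply \eqref{eq:mcd} to $\|s\|$ with $c=4\kappa$ and $t=\log(2/\delta)$, and to $\pm\tilde U_B(f)$ with $c=1+2\kappa\|f\|$ and $t=\log(4/\delta)$. Put $\tau=\sqrt{\log(4/\delta)/(2B)}$. On an event of probability at least $1-\delta$, which does not involve the landmarks,
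\[
|U_n(f)-\tilde U_B(f)|\le(1+2\kappa R)\tau,
\qquad
\|s\|\le\frac{2\kappa}{\sqrt B}\Bigl(1+\sqrt{2\log(2/\delta)}\Bigr)\le\frac{16}{3}\kappa\tau .
\]
The last step uses Cauchy--Schwarz in the form $(1+\sqrt x)^2\le(\frac1{\log4}+1)(\log4+x)\le\frac{16}{9}(\log 4+x)$. Together with \eqref{eq:key}, these bounds give
\[
|U_n(f)-\tilde U_B(g)|\le(1+18\kappa R)\tau+2\|f\|\sqrt{N_{\max}\cE_2/B}.
\]
This is \eqref{eq:main}, because $\sqrt{C_{\max}}=9R$.

\emph{Passage to \eqref{eq:BS}.} Since $\lambda\|f\|=\|\mathbb{E}u\|\le2\kappa$, we have $A_3^2\ge2\kappa^2\|f\|/(\lambda\sqrt{\lambda_{\min}})\ge\kappa\|f\|^2/\sqrt{\lambda_{\min}}$. Also $N_{\max}/B\ge2/n$ by \eqref{eq:count}. Therefore
\[
\frac{N_{\max}}{B}\,A_3\,n^{\rho/2}\ge2\|f\|\left(\frac{\kappa^2}{n^{4-2\rho}\lambda_{\min}}\right)^{1/4},
\]
and \eqref{eq:main} implies \eqref{eq:BS} whenever $n^{4-2\rho}\lambda_{\min}\le\kappa^2$. For $\rho=3/2$ this is the stated condition. For $\rho\ge2$ it always holds, as $\lambda_{\min}\le\bK_{11}\le\kappa^2$.
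\end{proof}

\subsection*{A.3 The version with $C_B$}
This subsection justifies the remark that $C_{\max}=289\max(C,C_B)$ may be used instead. Only \eqref{eq:lower} involves $\|g\|$, so only that estimate has to be replaced. The function $F=\tilde U_B+\frac\lambda2\|\cdot\|^2$ has the subgradient $-s$ at $f$, and $F(\hat f_B)\le F(g)$. Using also $D\le\lambda\ip{g}{\Delta}+\ip{r}{f}$ from \eqref{eq:sandwich}, we get
\[
-2\ip{s}{\hat f_B-f}\le2\{F(g)-F(f)\}=2D-\lambda\ip{f+g}{\Delta}\le D+\ip{f}{r-\lambda\Delta}.
\]
The inequality $\lambda\|\Delta\|^2\le\ip{r-s}{\Delta}$ implies $\|r-s-\lambda\Delta\|\le\|r-s\|$, and hence $\|r-\lambda\Delta\|\le\|r\|+2\|s\|$. It follows that
\[
-D\le(4\|f\|+2\|\hat f_B\|)\|s\|+\|f\|\|r\|.
\]
Thus \eqref{eq:key} holds with $6R$ in place of $3R$, where now $R=\max(C,C_B)^{1/2}$. The factor $1+18\kappa R$ becomes $1+34\kappa R$, which corresponds to $\sqrt{C_{\max}}=17R$.

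\subsection*{A.4 Proof of Proposition~\ref{prop:exponent}}
\begin{proof}
Fix $0<\gamma<\min\{1/6,(2-\rho)/3\}$. Let $n=4k$, $\varepsilon=n^{-\gamma}$ and $\eta=\varepsilon+\varepsilon^2/2$, and define
\[
\bp_0=(0,0,0),\quad \bp_1=(2,0,0),\quad \bp_2=(2-\eta,\varepsilon,\varepsilon),\quad \bp_3=(0,\tfrac12,0).
\]
Take $k$ observations of each type $t\in\{0,1,2,3\}$, with type $0$ negative and the others positive. If observation $i$ has type $t$, set $\bx_i=(\bp_t,\varepsilon^3\be_i)\in\mathbb{R}^3\times\mathbb{R}^n$, where $\be_i$ is a coordinate vector. Use the linear kernel on the ball of radius $3$, with $\lambda=1/3$, $B=n$ and $d=2$. With probability at least $1/8$ the landmarks have types $1$ and $3$, and we condition on this. The two landmarks are then orthogonal, and the feature $\tilde\bv_i$ of an observation of type $t$ is within $O(\varepsilon^3)$ of the first two coordinates of $\bp_t$.

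We first evaluate the left side of \eqref{eq:BS}. Pad vectors with zeros as needed, and let
\[
L(\bw)=\frac13\sum_{t=1}^3[1-\bw^\top\bp_t]_+ .
\]
The minimizers of $L(\bw)+\|\bw\|^2/6$ over $\mathbb{R}^{3+n}$ and over the plane of the first two coordinates are, respectively,
\[
\bw^*=\Bigl(\frac12,\ \frac12+\frac\varepsilon8,\ \frac\varepsilon8\Bigr),
\qquad
\bw^\circ=\Bigl(\frac12,\ \frac12+\frac\varepsilon4,\ 0\Bigr).
\]
Indeed, both have inner product $1$ with $\bp_1$ and $\bp_2$, and less than $1$ with $\bp_3$. The optimality conditions then hold because $\bw^*=(\frac18+\frac{\eta}{16})\bp_1+\frac18\bp_2+\bp_3$, while $\bw^\circ$ is the projection of $\frac\eta8\bp_1+\frac14\bp_2+\bp_3$ onto the plane. Hence $L(\bw^*)-L(\bw^\circ)=\varepsilon/48$.

All minimizers under consideration lie in the ball $\|\bw\|^2\le2/\lambda=6$. Uniformly on this ball, the loss in \eqref{eq:full} differs from $L$ by $O(\varepsilon^3)$. The sampled frequencies of the three positive types are $\frac13+\OP(n^{-1/2})$, and $n^{-1/2}\le\varepsilon^3$. So the loss in \eqref{eq:approx} differs from the restriction of $L$ to the plane by $\OP(\varepsilon^3)$, again uniformly on the ball. By strong convexity, the two actual minimizers are within $\OP(\varepsilon^{3/2})$ of $\bw^*$ and $\bw^\circ$. Since $L$ is $3$-Lipschitz,
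\[
U_n(\hat f)-\tilde U_B(\tilde f_B)=\frac{\varepsilon}{48}+\OP(\varepsilon^{3/2}).
\]

We next evaluate the right side. We have $\lambda_{\min}\ge\varepsilon^6$, and $\tilde\lambda^+_{\min}$ is of order $n$ because $\tilde\bV^\top\tilde\bV/n\to\operatorname{diag}(2,1/16)$. Thus $A_1=O(1)$, $A_2=O(n^{-1/2})$ and $A_3=O(\varepsilon^{-3/2})$. Every $\bx_i$ is within $O(\varepsilon)$ of the span of the landmarks, so $\cE_2\le\operatorname{tr}\cE=O(n\varepsilon^2)$. Each $N_i$ is binomial with mean at most $4$, so $\mathbb{E}e^{N_{\max}}\le ne^{4(e-1)}$ and $N_{\max}=\OP(\log n)$. The right side of \eqref{eq:BS} is therefore
\[
\OP\Bigl(n^{-1/2}+\varepsilon^2\log n+\varepsilon\,n^{(\rho-2+3\gamma)/2}(\log n)^{3/2}\Bigr)=o_{\mathbb{P}}(\varepsilon),
\]
and \eqref{eq:BS} fails with conditional probability tending to one.
\end{proof}

\subsection*{A.5 Proof of Proposition~\ref{prop:constant}}
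\begin{proof}
Start with scalar predictors, the linear kernel, $\lambda=9/4$ and $B=n=8k$. Take two classes of equal size. In each class, let $x_i=y_i$ for three quarters of the observations and $x_i=-y_i$ for the rest. For a uniform pair in $\Lambda$, the difference $z=x_i-x_j\in\{-2,0,2\}$ has mean $1$ and variance $3/2$.

Write $f(x)=wx$. Each loss $[1-wz]_+$ equals $1-wz$ on $[-\frac12,\frac12]$ and does not decrease as $w$ moves away from this interval. So every minimizer has $|w|\le\frac12$, and $C=C_B=\tilde C_B=1/4$ is admissible. This gives $A_1=\sqrt2$. If the average $\bar z$ over the pairs used satisfies $|\bar z|\le9/8$, the minimizer is $\bar z/\lambda$ and its loss is $1-\bar z^2/\lambda$. By the central limit theorem and the delta method,
\[
\sqrt B\,\{U_n(\hat f)-\tilde U_B(\hat f_B)\}\ \longrightarrow\ N(0,32/27)
\]
in distribution. The probability that its absolute value exceeds $A_1\sqrt{\log(4/\delta)}=\sqrt{2\log(4/\delta)}$ thus converges to a Gaussian tail probability, which is $\delta^{27/32+o(1)}$ as $\delta\to0$. Fix $\delta$ small and then $n$ large, so that the probability of this strict violation is greater than $\delta$.

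Finally, replace $x_i$ by $(x_i,\sigma\be_i)$ with $\sigma>0$, which makes $\bK$ nonsingular. As $d=n$, we have $\cE_2=0$ and $\tilde f_B=\hat f_B$, so only the first term of \eqref{eq:BS} remains. There are finitely many possible samples $\cD_B$. By strong convexity, all the corresponding minimizers and losses converge to the previous ones as $\sigma\to0$, and $K_{\max}\to1$. The strict violations therefore persist when the common value of $C$, $C_B$ and $\tilde C_B$ is slightly above $1/4$ and $\sigma$ is small enough.
\end{proof}

\end{document}
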